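\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par\medskip}
\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}

\title{Output Based Adaptive Distributed Observer for an Unknown Linear Leader of Unknown Order over Static Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output based adaptive distributed observer of Cai and Huang allows every follower in a network to recover the output of a linear leader. It requires, however, that the leader transmit its minimal polynomial, that all followers know the degree of this polynomial, and that the gains exceed thresholds set by the leader and the graph. We remove all three requirements. For any linear autonomous leader, including exponentially unstable ones, and any static digraph with a spanning tree rooted at the leader, we give an observer driven only by the summed relative output. Each follower raises its own order and gain finitely many times. In the absence of noise, the leader's output and its derivatives are recovered at any prescribed exponential rate, with no excitation condition. The minimal polynomial of the output is also identified, provided that no mode of the output decays as fast as the prescribed rate. When bounds on the order, the coefficients and the graph are known, a time-invariant, globally Lipschitz version suffices. Its dimension is the least possible for a locally Lipschitz observer that reproduces the same class of signals exactly.
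\end{abstract}

\section{Introduction}

A distributed observer supplies each follower of a multiagent system with an estimate of the leader's signal, so that a cooperative control problem splits into local tracking problems \cite{sh12}. In the original design every follower knows the leader's system matrix. The adaptive distributed observer of \cite{clhh17} passes this matrix through the network together with the leader's state. Cai and Huang \cite{ch21} then showed that it is enough to pass the leader's output and the coefficients of its minimal polynomial. Output based observers for a known, possibly unstable leader have since been obtained for certain switching networks as well \cite{clh26}.

In all of these designs some agent must supply the leader's model. Leaders whose model is unavailable have been treated under additional restrictions. The observers of \cite{wh21}, for acyclic digraphs, and of \cite{wzc}, for general digraphs, exchange estimates of the full state of a sinusoidal leader. In \cite{wzc}, every mode must be excited, and the gains depend on the graph and on a compact set of initial conditions. The design of \cite{lwh24} covers jointly connected networks. It first estimates the leader's state and parameters and then distributes them by a state based observer. The distributed differentiator of \cite{aguh25} exchanges only outputs, but needs a known bound on a derivative of the leader's signal. The closest work is that of Wang and Meng \cite{wm}, whose observer also uses only the summed relative output. There the leader is a sum of a known number of sinusoids with a known frequency bound, the followers' graph is undirected, the gain depends on its spectrum, and the convergence established is asymptotic.

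In this paper we keep the setting of \cite{ch21}, namely an arbitrary linear leader and a static digraph with a spanning tree rooted at the leader, and we assume no knowledge of either. Our main result, Theorem \ref{thm2}, gives a single observer that works for all such leaders and graphs and for all initial estimates. The followers exchange only their output estimates, and their orders and gains become constant in finite time. Without noise, the errors in the output and its derivatives decay at a prescribed exponential rate. To our knowledge, no earlier observer achieves this for unknown exponentially unstable leaders, even when the order is known. The result is built on Theorem \ref{thm1}, which shows that no adaptation is needed if bounds on the leader and the graph are available.

Several ingredients come from earlier work. Filtering each follower's own output estimate follows \cite{wm}. The use of a Lipschitz nonlinear internal model dominated by a gain is taken from \cite{bi04}. Isidori, Marconi and Praly \cite{imp12} constructed such models for an unknown number of harmonics in semiglobal regulation; see also the Hankel matrix approach in \cite{lghwc25}. Continuing a sum of $n$ exponentials from $2n$ values is Prony's classical problem, and estimating such sums by norm-constrained fitted filters, without identifying the exponents, appears in \cite{gn97}. Searching over orders and gains until a test is passed goes back to \cite{m85,fb86}. What we add is a min--max continuation formula that is globally Lipschitz, even where the Hankel matrix loses rank, and a rule by which the followers enlarge their observers independently without triggering one another indefinitely.

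Section \ref{sec2} fixes the notation and recalls the result of \cite{ch21}. The observer is constructed and analyzed in Section \ref{sec3}. Section \ref{sec4} works out an example, and Section \ref{sec5} closes the paper.

\section{Notation and Mathematical Preliminaries}\label{sec2}

\subsection{Notation}

For a vector $x$, we write $\|x\|$ for its maximum norm, $\|x\|_1$ and $\|x\|_2$ for its $1$-norm and Euclidean norm, and $x^h$ for its $h$th component. The operator $\col$ stacks vectors, and $1_N=\col(1,\dots,1)\in\R^N$. For a square matrix $A$, the spectrum is $\sigma(A)$, and the largest and smallest real parts of the eigenvalues are $\bar\delta_A$ and $\underline\delta_A$. Let $D=d/dt$. The \emph{minimal polynomial of a signal} $y$ is the monic polynomial $\chi$ of least degree with $\chi(D)y=0$. For a continuous function $w$, let
\[
|w|_t=\Big(\int_{t-1}^t\|w(s)\|_2^2\,ds\Big)^{1/2}.
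\]
For an integer $n\ge0$ and a real number $r\ge1$, let
\[
\mathcal B_{n,r}=\{b=\col(b_0,\dots,b_n)\in\R^{n+1}:\ b_0=1,\ \|b\|_1\le r\}.
\]
Coefficient vectors are padded with trailing zeros when necessary. The symbol $O(\cdot)$ refers to $t\to\infty$. Its constant may depend on the leader, the graph, the noise and the initial conditions.

\subsection{Preliminaries}

The leader is
\begin{equation}\label{leader}
\dot v_0=S_0v_0,\qquad y_0=C_0v_0,
\end{equation}
with $v_0\in\R^q$ and $y_0\in\R^p$. The network is a static digraph $\bar{\mathcal G}$ on $\{0,1,\dots,N\}$, in which node $0$ is the leader. Its weights satisfy $a_{ij}>0$ if there is an edge from $j$ to $i\neq j$, and $a_{ij}=0$ otherwise. Define $H\in\R^{N\times N}$ by $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\ne j$.

\begin{Assumption}\label{ass1}
Every follower can be reached from node $0$ along a directed path of $\bar{\mathcal G}$.
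\end{Assumption}

Under Assumption \ref{ass1}, $\underline\delta_H>0$ \cite[Lemma 1]{sh12}. A matrix with this property and nonpositive off-diagonal entries has an entrywise nonnegative inverse \cite[Theorem 2.5.3]{hj91}. Hence all entries of
\[
\pi=\col(\pi_1,\dots,\pi_N)=H^{-1}1_N
\]
are positive. We shall need two elementary lemmas.

\begin{Lemma}\label{lemH}
Under Assumption \ref{ass1}, let $u\in\R^N$ and $K\in\R$ satisfy $u_j\le K\pi_j$ for all $j$, with equality for $j=i$. Then $(Hu)_i\ge K$.
\end{Lemma}

\begin{Proof}
We have $(Hu)_i-K=\sum_{j\ne i}H_{ij}(u_j-K\pi_j)\ge0$.
\end{Proof}

\begin{Lemma}\label{lemW}
Let $\mathcal W$ be a finite-dimensional space of smooth functions $\R\to\R^p$ with $D\mathcal W\subseteq\mathcal W$. Then $|\cdot|_0$ is a norm on $\mathcal W$, and the following hold.
\begin{description}
\item[(i)] For each linear map $\Lambda:\mathcal W\to\mathcal W$ commuting with $D$, there is $c>0$ such that $\|(\Lambda w)(t)\|\le c|w|_t$ for all $w\in\mathcal W$ and all $t$.
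\item[(ii)] If all eigenvalues of $D$ on $\mathcal W$ have real part greater than $-\kappa$, there is $c>0$ such that $|w|_t\ge ce^{-\kappa t}|w|_0$ for all $w\in\mathcal W$ and $t\ge0$.
\end{description}
\end{Lemma}

\begin{Proof}
A basis of $\mathcal W$ satisfies a linear differential equation with constant coefficients. Thus each $w\in\mathcal W$ is analytic and $w(\cdot+t)=e^{tD}w$. In particular, $|\cdot|_0$ is a norm and $|w|_t=|e^{tD}w|_0$. Part (i) follows from $(\Lambda w)(t)=(\Lambda e^{tD}w)(0)$. Part (ii) follows because the operator norm of $e^{-tD}$ is $O(e^{\kappa t})$.
\end{Proof}

We now recall the observer of \cite{ch21}. Let the minimal polynomial of $S_0$ have degree $n_0$ and coefficient vector $\alpha_0\in\R^{n_0}$, and let $\zeta_0=\col(y_0,\dots,y_0^{(n_0-1)})$. Follower $i$ runs
\begin{equation}\label{old}
\dot\alpha_i=\mu_\alpha\sum_{j=0}^Na_{ij}(\alpha_j-\alpha_i),\qquad
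\dot\zeta_i=\mathcal S_i\zeta_i+\mu_\zeta\mathcal P_i\mathcal C_0^T\sum_{j=0}^Na_{ij}(y_j-y_i),
\end{equation}
with $y_i=\mathcal C_0\zeta_i$ and $\mathcal C_0=[I_p\ 0\ \cdots\ 0]$. Here $\mathcal S_i$ is the Kronecker product of the companion matrix of $\alpha_i$ with $I_p$, and $\mathcal P_i$ is the positive definite solution of $\mathcal P_i\mathcal S_i^T+\mathcal S_i\mathcal P_i-\mathcal P_i\mathcal C_0^T\mathcal C_0\mathcal P_i+I=0$.

\begin{Lemma}[Theorem 3.1 of \cite{ch21}]\label{lemold}
Under Assumption \ref{ass1}, if $\mu_\alpha>\max\{0,\bar\delta_{S_0}\}/\underline\delta_H$ and $\mu_\zeta>1/\underline\delta_H$, then $\alpha_i-\alpha_0$, $\zeta_i-\zeta_0$ and $y_i-y_0$ tend to zero for all initial conditions.
\end{Lemma}

\begin{Remark}
Lemma \ref{lemold} is quoted for comparison only. In \eqref{old}, each edge carries $n_0+p$ signals, the leader supplies $\alpha_0$, and the designer needs $n_0$ and bounds on $\bar\delta_{S_0}$ and $\underline\delta_H$.
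\end{Remark}

\section{Main Result}\label{sec3}

From now on, the only signal available to follower $i$ is
\begin{equation}\label{ei}
e_i=\sum_{j=0}^Na_{ij}(y_j-y_i)+d_i\in\R^p,
\end{equation}
where $y_j$, $j\ge1$, is the estimate produced by follower $j$ and $d_i$ is a continuous noise. We first embed a whole class of leaders in one globally Lipschitz system. This gives an observer with fixed parameters. We then let each follower select these parameters by itself.

Fix a desired rate $\lambda>0$ and put $\gamma=\lambda+2$. The output $y_0$ is an exponential polynomial. Write $y_0=\bar y_0+\eta$, where $\eta$ collects the terms in $t^je^{-\gamma t}$. Then $\eta=0$ unless $-\gamma\in\sigma(S_0)$, and in any case $\eta$ and each of its derivatives are $O(e^{-\lambda t})$. Write the minimal polynomial of $\bar y_0$ as
\[
\chi(s)=\sum_{j=0}^{\nu}\theta_j(s+\gamma)^{\nu-j},\qquad \theta_0=1,\quad\theta_\nu=\chi(-\gamma)\ne0.
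\]
Let $\mathcal W$ be the span of $\bar y_0$ and its derivatives. It has dimension $\nu$, and $D$ has characteristic polynomial $\chi$ on it. Hence $D+\gamma$ is invertible on $\mathcal W$, and its inverse is a polynomial in $D$. The functions $\xi_l=(D+\gamma)^{-l}\bar y_0\in\mathcal W$ satisfy
\begin{equation}\label{xi}
\dot\xi_l=-\gamma\xi_l+\xi_{l-1},\qquad \sum_{j=0}^\nu\theta_j\xi_{l+j}=0,\qquad l\in\mathbb Z.
\end{equation}
Any $\nu$ consecutive $\xi_l$ form a basis of $\mathcal W$, since they are the image of the basis $\bar y_0,\dots,(D+\gamma)^{\nu-1}\bar y_0$ under a power of $D+\gamma$.

To close the chain in \eqref{xi}, we must express $\xi_{-1}$ through $\xi_0,\xi_1,\dots$ without using $\theta$. For $n\ge1$, $r\ge1$ and $u=\col(u_0,\dots,u_{2n-1})\in\R^{2n}$, define
\begin{equation}\label{f}
f_{n,r}(u)=\min_{b\in\mathcal B_{n,r}}\ \max_{g\in\mathcal B_{n,r}}\Big(-\sum_{\substack{0\le j,l\le n\\ (j,l)\ne(0,0)}}b_jg_l\,u_{j+l-1}\Big).
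\end{equation}
When $u_0,\dots,u_{2n-1}\in\R^p$, the formula is applied to each of the $p$ components.

\begin{Lemma}\label{lemf}
For all $u,u'\in\R^{2n}$, $u_{-1}\in\R$ and $\vartheta\in\mathcal B_{n,r}$,
\begin{description}
\item[(i)] $|f_{n,r}(u)-f_{n,r}(u')|\le r^2\|u-u'\|$;
\item[(ii)] $\displaystyle|f_{n,r}(u)-u_{-1}|\le r\max_{0\le l\le n}\Big|\sum_{j=0}^n\vartheta_ju_{j+l-1}\Big|$.
\end{description}
\end{Lemma}

\begin{Proof}
For fixed $b$ and $g$, the expression in \eqref{f} is linear in $u$ with Lipschitz constant at most $\|b\|_1\|g\|_1\le r^2$. Maxima and minima preserve this constant, which proves (i).

For (ii), let $\Delta$ denote its right-hand side and let $Q(b,g)=\sum_{j,l=0}^nb_jg_lu_{j+l-1}$. Then
\[
f_{n,r}(u)-u_{-1}=\min_b\max_g\,\big(-Q(b,g)\big).
\]
We have $|Q(\vartheta,g)|\le\Delta$ for all $g\in\mathcal B_{n,r}$. Since $Q$ is symmetric, also $|Q(b,\vartheta)|\le\Delta$ for all $b\in\mathcal B_{n,r}$. The choice $b=\vartheta$ shows that the min--max is at most $\Delta$. The choice $g=\vartheta$ shows that it is at least $-\Delta$.
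\end{Proof}

\begin{Remark}
By (ii), $f_{n,r}$ continues exactly every sequence that obeys a recurrence with coefficients in $\mathcal B_{n,r}$, whether or not the data determine that recurrence. The inner maximum in \eqref{f} equals
\[
-\sum_{j=1}^nb_ju_{j-1}+(r-1)\max_{1\le l\le n}\Big|\sum_{j=0}^nb_ju_{j+l-1}\Big|,
\]
so $f_{n,r}(u)$ is the value of a linear program whose numbers of variables and constraints are linear in $n$.
\end{Remark}

For $i=1,\dots,N$, consider the observer
\begin{subequations}\label{obs}
\begin{align}
\dot x_{i,0}&=-\gamma x_{i,0}+f_{n,r}(x_{i,0},\dots,x_{i,2n-1})+\mu_ie_i,\qquad y_i=x_{i,0},\label{obs1}\\
\dot x_{i,l}&=-\gamma x_{i,l}+x_{i,l-1},\qquad l=1,\dots,2n-1,\label{obs2}
\end{align}
\end{subequations}
where $x_{i,l}\in\R^p$. The derivative $y_0^{(m)}$, $m\ge0$, is estimated by $y_i^{[m]}$, computed from the static relations
\begin{equation}\label{der}
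x_{i,l-1}=f_{n,r}(x_{i,l},\dots,x_{i,l+2n-1})\quad(l\le0),\qquad
y_i^{[m]}=\sum_{j=0}^m\binom mj(-\gamma)^{m-j}x_{i,-j}.
\end{equation}
Note that $y_i^{[0]}=y_i$. Let $\tilde x_{i,l}=x_{i,l}-\xi_l$ and $\tilde x_i=\col(\tilde x_{i,0},\dots,\tilde x_{i,2n-1})$. Expanding $D^m=((D+\gamma)-\gamma)^m$ and using \eqref{ei}, we obtain
\begin{align}
y_i^{[m]}-\bar y_0^{(m)}&=\sum_{j=0}^m\binom mj(-\gamma)^{m-j}\tilde x_{i,-j},\label{dererr}\\
e_i&=-\sum_{j=1}^NH_{ij}\tilde x_{j,0}+a_{i0}\eta+d_i.\label{eerr}
\end{align}

Let $\mathcal Y_{n,r}$ be the class of $\R^p$-valued signals each of whose components is annihilated by an operator $\sum_{j=0}^m\vartheta_j(D+\gamma)^{m-j}$ with $m\le n$, $\vartheta\in\mathcal B_{m,r}$ and $\vartheta_m\ne0$. The operator may differ from one component to another. For instance, suppose the minimal polynomial of $S_0$ has degree at most $n$, its roots have modulus at most $R$, and $-\gamma\notin\sigma(S_0)$. Then $y_0\in\mathcal Y_{n,r}$ with $r=(1+\gamma+R)^n$, for every $C_0$ and $v_0(0)$.

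\begin{Theorem}\label{thm1}
Consider \eqref{leader}, \eqref{ei}, \eqref{obs} and \eqref{der} under Assumption \ref{ass1}. Suppose that $y_0\in\mathcal Y_{n,r}$, and that $\mu_i>r^2\pi_i$ and $\|d_i(t)\|\le\bar d$ for all $i$ and $t$. Let
\[
V=\max_i\frac{\|\tilde x_i\|}{\pi_i},\qquad \beta=\max_i\frac{\mu_i}{\mu_i-r^2\pi_i}.
\]
Then, for all initial conditions, the solution exists for all $t\ge0$ and satisfies, for all $i$ and $m\ge0$,
\begin{equation}\label{iss}
V(t)\le\max\{e^{-\lambda t}V(0),\ \beta\bar d\},\qquad
\|y_i^{[m]}(t)-y_0^{(m)}(t)\|\le(\gamma+r^2)^m\pi_iV(t).
\end{equation}
\end{Theorem}

\begin{Proof}
The system is globally Lipschitz, so its solution exists for all $t\ge0$. Since $y_0\in\mathcal Y_{n,r}$, we have $\eta=0$. Each $\xi_l^h$ is a linear combination of $y_0^h$ and its derivatives, and is therefore annihilated by the operator associated with $y_0^h$. With the coefficients $\vartheta$ of that operator, $\sum_j\vartheta_j\xi^h_{l+j}=0$ for all $l$. Lemma \ref{lemf}(ii) gives
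\begin{equation}\label{exact}
\xi_{l-1}=f_{n,r}(\xi_l,\dots,\xi_{l+2n-1}),\qquad l\in\mathbb Z.
\end{equation}
By \eqref{xi} and Lemma \ref{lemf}(i), it follows that
\begin{equation}\label{err}
\dot{\tilde x}_{i,0}=-\gamma\tilde x_{i,0}+\phi_i+\mu_ie_i,\qquad \|\phi_i\|\le r^2\|\tilde x_i\|,
\end{equation}
and $\dot{\tilde x}_{i,l}=-\gamma\tilde x_{i,l}+\tilde x_{i,l-1}$ for $l\ge1$.

The function $V$ is the maximum of the finitely many $C^1$ functions $\pm\tilde x_{i,l}^h/\pi_i$. Its right derivative is the largest derivative among those that attain the maximum. If one with $l\ge1$ attains it, its derivative is at most $-(\gamma-1)V$. If one with $l=0$ attains it, then by \eqref{eerr}, \eqref{err} and Lemma \ref{lemH}, its derivative is at most
\[
-\gamma V+r^2V-\frac{\mu_i}{\pi_i}(V-\bar d),
\]
which does not exceed $-\gamma V$ when $V\ge\beta\bar d$. Thus the right derivative of $V$ is at most $-\lambda V$ whenever $V\ge\beta\bar d$. This proves the first inequality in \eqref{iss}.

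By \eqref{der}, \eqref{exact} and induction on $j$, we have $\|\tilde x_{i,-j}\|\le r^{2j}\|\tilde x_i\|$. The second inequality now follows from \eqref{dererr}.
\end{Proof}

The observer \eqref{obs} has dimension $2pn$. By \eqref{exact}, with zero input and a suitable initial state it generates any signal of $\mathcal Y_{n,r}$. No smaller observer has this property.

\begin{Proposition}\label{prop}
Let $r>1$, and let $\dot w=F(w,e)$, $y=\psi(w)$ be a system on $\R^\ell$ with $F$ and $\psi$ locally Lipschitz. Suppose every signal in $\mathcal Y_{n,r}$ is its output on $t\ge0$ for $e=0$ and some $w(0)$. Then $\ell\ge2pn$.
\end{Proposition}

\begin{Proof}
Choose $\epsilon>0$ with $(1+\epsilon)^n\le r$. Then $\mathcal Y_{n,r}$ contains all signals whose components have the form $\sum_{j=1}^nc_je^{s_jt}$ with $c_j\ne0$ and $-\gamma<s_1<\dots<s_n<-\gamma+\epsilon$. With $\omega_j=e^{s_j}$, the samples of such a component at $t=m\in\{0,\dots,2n-1\}$ are $\sum_jc_j\omega_j^m$. Their Jacobian with respect to $(c,\omega)$ is a confluent Vandermonde matrix with distinct nodes, $n$ of whose columns are multiplied by the $c_j$. It is therefore nonsingular, and the sample vectors of $\mathcal Y_{n,r}$ contain a nonempty open subset of $\R^{2pn}$.

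On the other hand, the sample vector of the system is a locally Lipschitz function of $w(0)$, defined on the open set of initial states whose solutions exist on $[0,2n-1]$. If $\ell<2pn$, the image of this function has measure zero, which is a contradiction.
\end{Proof}

We now remove the need to know $n$, $r$ and $\pi$. Fix a noise allowance $\varepsilon_0\ge0$ and an unbounded sequence $1\le r_1\le r_2\le\cdots$. These choices are unrelated to the leader and the graph. Put
\[
\varepsilon(t)=e^{-\lambda t}+\varepsilon_0.
\]
Each follower has its own \emph{level} $k$. Follower $i$ enters level $1$ at $t_{i,1}=0$ with an arbitrary state. On $[t_{i,k},t_{i,k+1})$ it runs \eqref{obs} and \eqref{der} with
\begin{equation}\label{level}
n=k,\qquad r=r_k,\qquad\mu_i=r_k^7.
\end{equation}
With $X_i=[x_{i,0}\ \cdots\ x_{i,k}]\in\R^{p\times(k+1)}$, it also computes
\begin{equation}\label{gram}
\dot G_i=-2\gamma G_i+X_i^TX_i,\quad G_i(t_{i,k})=0,\qquad
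J_i=\min_{b\in\mathcal B_{k,r_k}}(b^TG_ib)^{1/2}.
\end{equation}
It enters level $k+1$ at the time
\begin{equation}\label{test}
t_{i,k+1}=\inf\big\{t\ge t_{i,k}+\ln(2r_k^4):\ \|e_i(t)\|+J_i(t)\ge r_k^7\varepsilon(t)\big\},
\end{equation}
where $\inf\emptyset=\infty$. At that time it keeps $x_{i,0},\dots,x_{i,2k-1}$ and appends two states. They are initialized by applying \eqref{f} to the chain in reverse order:
\begin{equation}\label{append}
x_{i,l}=f_{k,r_k}(x_{i,l-1},\dots,x_{i,l-2k}),\qquad l=2k,\ 2k+1.
\end{equation}
In particular, $y_i$ never jumps.

The leader's polynomial is read from $G_i$ and is not fed back. At level $k$, for $m=0,\dots,k$, minimize $b^TG_i(t)b$ subject to $b_0=1$ and $b_j=0$ for $j>m$. The minimum is attained because $G_i$ is positive semidefinite. Let $\nu_i(t)$ be the least $m$ for which it is at most $t\varepsilon(t)^2$, and let $\nu_i(t)=k$ if there is no such $m$. With $\hat\theta_i(t)$ any minimizer for $m=\nu_i(t)$, set
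\begin{equation}\label{poly}
\chi_i(s)=\sum_{j=0}^{\nu_i}\hat\theta_{i,j}(s+\gamma)^{\nu_i-j}.
\end{equation}

\begin{Theorem}\label{thm2}
Consider the leader \eqref{leader}, with arbitrary $q$, $S_0$, $C_0$ and $v_0(0)$, and the observer \eqref{obs}, \eqref{der}, \eqref{level}--\eqref{poly}. Suppose that Assumption \ref{ass1} holds and that $d_i=O(\varepsilon(t))$ for all $i$. Then, for all initial states, the solution exists for all $t\ge0$, and for $i=1,\dots,N$:
\begin{description}
\item[(i)] Follower $i$ changes its level only finitely many times.
\item[(ii)] For every $m\ge0$, $y_i^{[m]}(t)-y_0^{(m)}(t)=O(\varepsilon(t))$. In particular, if $\varepsilon_0=0$, these errors decay exponentially at the rate $\lambda$.
\item[(iii)] Suppose that $\varepsilon_0=0$ and that, for some $\kappa<\lambda$, all roots of the minimal polynomial of $y_0$ have real part greater than $-\kappa$. Then that polynomial is $\chi$, we have $\nu_i(t)=\nu$ for all large $t$, and the coefficients of $\chi_i-\chi$ are $O(e^{-(\lambda-\kappa)t})$.
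\end{description}
\end{Theorem}

\begin{Proof}
Each level lasts at least $\ln2$, and between level changes the equations \eqref{obs} are globally Lipschitz. Hence the solution exists for all $t\ge0$. We shall use the inequality
\begin{equation}\label{eps}
\varepsilon(s)\le e^{\lambda(t-s)}\varepsilon(t),\qquad s\le t.
\end{equation}
Let $z_{i,l}=\tilde x_{i,l}/\varepsilon$ and $z_i=\tilde x_i/\varepsilon$, where the length of $\tilde x_i$ is that of the current level. Let $\rho=\gamma+\dot\varepsilon/\varepsilon$, so that $\rho\ge2$. By \eqref{eerr}, there is a constant $\bar\delta$ such that
\begin{equation}\label{escaled}
\frac{e_i}{\varepsilon}=-\sum_{j=1}^NH_{ij}z_{j,0}+\delta_i,\qquad\|\delta_i(t)\|\le\bar\delta.
\end{equation}
Define the continuous nondecreasing function
\[
M(t)=\max_{0\le s\le t}\ \max_{1\le i\le N}\frac{\|z_{i,0}(s)\|}{\pi_i}.
\]
At every level, $\dot z_{i,l}=-\rho z_{i,l}+z_{i,l-1}$ for $l\ge1$. So the right derivative of $Z_i=\max_{l\ge1}\|z_{i,l}\|$ is at most $-2Z_i+\max\{Z_i,\|z_{i,0}\|\}\le-Z_i+\pi_iM$. Consequently,
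\begin{equation}\label{filter}
\|z_i(t)\|\le e^{-(t-t_{i,k})}\|z_i(t_{i,k})\|+\pi_iM(t),\qquad t\in[t_{i,k},t_{i,k+1}).
\end{equation}

Let $\theta'=\col(\theta_\nu,\dots,\theta_0)/\theta_\nu$. By \eqref{xi}, $\sum_j\theta'_j\xi_{l-j}=0$ for all $l$. Choose $k^*\ge\max\{1,\nu\}$ with $r_{k^*}\ge\max\{\|\theta\|_1,\|\theta'\|_1\}$. Lemma \ref{lemf}(ii), applied with $\theta$ and with $\theta'$, shows that for all $k\ge k^*$ and $l\in\mathbb Z$,
\begin{equation}\label{both}
\xi_{l-1}=f_{k,r_k}(\xi_l,\dots,\xi_{l+2k-1}),\qquad
\xi_l=f_{k,r_k}(\xi_{l-1},\dots,\xi_{l-2k}).
\end{equation}
Let $\mathcal I$ be the set of followers that change level infinitely often. Below, $c_1,c_2,\dots$ are positive constants independent of $t$ and, in Steps 1--3, of $k$.

\medskip\noindent\emph{Step 1: the errors caused by level changes do not accumulate.}
Fix $i\in\mathcal I$, and let $Y_k$ be the left limit of $\|z_i\|$ at $t_{i,k+1}$. For $k>k^*$, \eqref{append}, \eqref{both} and two applications of Lemma \ref{lemf}(i) give
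\[
\|z_i(t_{i,k})\|\le r_{k-1}^4Y_{k-1}\le r_k^4Y_{k-1}.
\]
Level $k$ lasts at least $\ln(2r_k^4)$, so \eqref{filter} yields $Y_k\le\frac12Y_{k-1}+\pi_iM(t_{i,k+1})$. By induction, $Y_k\le Y_{k^*}+2\pi_iM(t_{i,k+1})$ for all $k\ge k^*$. Using \eqref{filter} again, we obtain
\begin{equation}\label{step1}
\|z_i(t)\|\le r_k^4\big(Y_{k^*}+3\pi_iM(t)\big)\le c_1r_k^4\big(1+M(t)\big)
\end{equation}
for $k>k^*$ and $t\in[t_{i,k},t_{i,k+1})$. We take the same $c_1$ for all $i\in\mathcal I$.

\medskip\noindent\emph{Step 2: $M$ is bounded.}
A follower $i\notin\mathcal I$ has a final level $k$, and by \eqref{test},
\begin{equation}\label{passed}
\|e_i(t)\|+J_i(t)<r_k^7\varepsilon(t)\qquad\text{for all large }t.
\end{equation}
Hence there are $T$ and $c_2$ such that, on $[T,\infty)$, every $i\notin\mathcal I$ satisfies $\|e_i\|\le c_2\varepsilon$, and every $i\in\mathcal I$ is at a level $k>k^*$ with $r_k>4c_1$. Take
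\[
K>\max\{M(T),\ 1,\ 2\bar\delta,\ c_2+\bar\delta\},
\]
and suppose that $M$ reaches $K$ for the first time at $t^*>T$. Then there are a follower $i$, a component $h$ and a sign $\varsigma\in\{-1,1\}$ such that the functions $u_j=\varsigma z_{j,0}^h$ satisfy $u_j\le K\pi_j$ on $[0,t^*]$ and $u_i(t^*)=K\pi_i$. By Lemma \ref{lemH} and \eqref{escaled},
\[
\varsigma e_i^h(t^*)/\varepsilon(t^*)\le-(K-\bar\delta)<-c_2.
\]
Therefore $i\in\mathcal I$. Let $k$ be its level immediately before $t^*$. By \eqref{both}, equation \eqref{err} holds at this level with $r=r_k$ and $\mu_i=r_k^7$. Together with \eqref{step1}, this shows that the left derivative of $u_i$ at $t^*$ is at most
\[
c_1r_k^6(1+K)-r_k^7(K-\bar\delta)\le r_k^6K\Big(2c_1-\frac{r_k}{2}\Big)<0.
\]
This contradicts $u_i\le u_i(t^*)$ on $[0,t^*]$. Thus $M(t)<K$ for all $t$.

\medskip\noindent\emph{Step 3: proof of (i).}
By Step 2 and \eqref{escaled}, $\|e_i\|\le c_3\varepsilon$ for all $i$. Suppose $i\in\mathcal I$, and consider a level $k>k^*$. Then $\theta\in\mathcal B_{k,r_k}$, and \eqref{xi} gives $X_i\theta=\varepsilon\sum_{j=0}^\nu\theta_jz_{i,j}$. Hence $\|X_i\theta\|_2\le c_4r_k^4\varepsilon$ by \eqref{step1}. By \eqref{eps} and $\gamma-\lambda=2$,
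\begin{equation}\label{Gtheta}
J_i(t)^2\le\theta^TG_i(t)\theta=\int_{t_{i,k}}^te^{-2\gamma(t-s)}\|X_i(s)\theta\|_2^2\,ds\le c_4^2r_k^8\varepsilon(t)^2.
\end{equation}
Leaving level $k$ thus requires $r_k^7\le c_3+c_4r_k^4$, which fails for large $k$. So $\mathcal I$ is empty.

\medskip\noindent\emph{Step 4: proof of (ii).}
Fix $i$, and from now on let $k$ be its final level. By Step 2 and \eqref{filter}, $\tilde x_i=O(\varepsilon)$. It may happen that $k<k^*$, so we use \eqref{passed} in place of \eqref{both}.

Let $\Xi=[\xi_0\ \cdots\ \xi_k]$. For $u\in\R^{k+1}$ and $t\ge t_{i,k}+1$, we have $u^TG_i(t)u\ge e^{-2\gamma}|X_iu|_t^2$. Since $X_i-\Xi=O(\varepsilon)$, the triangle inequality and \eqref{eps} give
\begin{equation}\label{key}
|\Xi u|_t\le e^\gamma\big(u^TG_i(t)u\big)^{1/2}+c_5\|u\|\varepsilon(t).
\end{equation}
For a given large $t$, let $b\in\mathcal B_{k,r_k}$ attain $J_i(t)$, and regard $b$ as a constant vector. Then $\Xi b\in\mathcal W$, and $|\Xi b|_t=O(\varepsilon(t))$ by \eqref{passed} and \eqref{key}. The constant in Lemma \ref{lemW}(i) does not depend on $w$ or $t$. Applying that lemma with $\Lambda=(D+\gamma)^{-l}$ gives
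\[
\sum_{j=0}^kb_j\xi_{l+j}(t)=O(\varepsilon(t))\qquad\text{for each fixed }l\in\mathbb Z.
\]
By Lemma \ref{lemf}(ii),
\[
f_{k,r_k}(\xi_l,\dots,\xi_{l+2k-1})-\xi_{l-1}=O(\varepsilon)\qquad\text{for each fixed }l\in\mathbb Z.
\]
By \eqref{der}, Lemma \ref{lemf}(i) and induction, $\tilde x_{i,-j}=O(\varepsilon)$ for every $j\ge0$. Part (ii) follows from \eqref{dererr} and $\eta^{(m)}=O(e^{-\lambda t})$.

\medskip\noindent\emph{Step 5: proof of (iii).}
Since $-\gamma<-\kappa$, we have $\eta=0$, so $\chi$ is the minimal polynomial of $y_0$. Call $u\in\R^{k+1}$ \emph{short} if its nonzero entries lie within $\nu$ consecutive positions. Any $\nu$ consecutive $\xi_l$ are linearly independent, so $|\Xi u|_0\ge c_6\|u\|$ for all short $u$. Lemma \ref{lemW}(ii), \eqref{key} and $\kappa<\lambda$ then imply that, for all large $t$,
\begin{equation}\label{lower}
\big(u^TG_i(t)u\big)^{1/2}\ge c_7e^{-\kappa t}\|u\|\qquad\text{for all short }u.
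\end{equation}
If $k<\nu$, every $b\in\mathcal B_{k,r_k}$ is short and has $\|b\|\ge1$. Then \eqref{lower} contradicts \eqref{passed}. Hence $k\ge\nu$.

As $X_i\theta=\sum_j\theta_j\tilde x_{i,j}=O(e^{-\lambda t})$, the integral in \eqref{Gtheta} shows that $\theta^TG_i\theta=O(e^{-2\lambda t})$. So for large $t$, the index $m=\nu$ meets the threshold $te^{-2\lambda t}$, whereas by \eqref{lower} no $m<\nu$ does. Thus $\nu_i(t)=\nu$. The vector $u=\hat\theta_i-\theta$ is then supported on the positions $1,\dots,\nu$, so it is short. By the minimality of $\hat\theta_i$,
\[
(u^TG_iu)^{1/2}\le2(\theta^TG_i\theta)^{1/2}=O(e^{-\lambda t}).
\]
Now \eqref{lower} gives $\hat\theta_i-\theta=O(e^{-(\lambda-\kappa)t})$, which proves (iii).
\end{Proof}

\begin{Remark}
For $d_i=0$ and $\varepsilon_0=0$, part (ii) recovers $y_0$ and $\zeta_0$ as Lemma \ref{lemold} does, but at a prescribed rate and without any of $\alpha_0$, $n_0$, $\bar\delta_{S_0}$ and $\underline\delta_H$. The vector $\alpha_0$ itself cannot always be recovered once it is no longer transmitted, because unexcited or unobservable modes of $S_0$ do not appear in $y_0$. Part (iii) yields $\alpha_0$ when $y_0$ and $S_0$ have the same minimal polynomial and $\underline\delta_{S_0}>-\lambda$.
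\end{Remark}

\begin{Remark}
If $\varepsilon_0>0$, parts (i) and (ii) cover all bounded continuous noise, and its bound need not be known. The orders, gains and errors then stay bounded even if $y_0$ grows exponentially. If $\varepsilon_0=0$, persistent noise is not covered.
\end{Remark}

\begin{Remark}
Some form of tuning is unavoidable. By Proposition \ref{prop}, no locally Lipschitz observer of fixed dimension reproduces all linear leaders exactly. Moreover, a fixed globally Lipschitz observer with bounded input has a bounded exponential growth rate, so it cannot follow all unstable leaders. The gains in \eqref{level} are conservative, and we give no a priori bound on the final level. At level $k$, a follower stores $2pk$ observer states and the symmetric matrix $G_i$ of order $k+1$.
\end{Remark}

\section{Example}\label{sec4}

We work out the design for the leader of order five used in \cite{ch21}, whose output is
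\[
y_0(t)=\col(0.5,\ \sin t,\ 2\cos2t).
\]
All numbers below are calculated from the formulas, and no simulation is involved. Take four followers and the edges $0\to1$, $1\to2$, $2\to3$, $3\to4$ and $4\to1$, all of weight one. This graph contains a directed cycle, and $H\pi=1_4$ gives $\pi=\col(4,5,6,7)$.

Let $\lambda=1$, so that $\gamma=3$. We have
\[
s^2+\omega^2=(s+3)^2-6(s+3)+9+\omega^2,\qquad s-a=(s+3)-(3+a).
\]
Thus $\mathcal Y_{2,20}$ contains every signal whose components are sinusoids of frequency at most $2$, affine functions, or multiples of $e^{at}$ with $0\le a\le16$. In particular, it contains $y_0$. With $n=2$, $r=20$ and $\mu_i=800\pi_i$, Theorem \ref{thm1} gives
\[
\|y_i(t)-y_0(t)\|\le\pi_i\max\{e^{-t}V(0),\ 2\bar d\}.
\]
The same observer satisfies the same estimate if the leader's output is replaced by, say, $\col(e^t,\ t,\ 0)$. If nothing is known about the leader or the graph, Theorem \ref{thm2} applies, for example with $r_k=2^k$.

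Table \ref{tab} compares the designs. The dimension $12$ relies on knowing that each component has order at most two. If only the bound $n=5$ is known, the dimension is $30$, which exceeds that of \eqref{old}. The improvement lies in the prior knowledge and the communication required.

\begin{table}[ht]
\centering
\caption{Requirements of the observers in the example.}\label{tab}
\smallskip
\small
\begin{tabular}{|l|c|c|c|}
\hline
 & observer \eqref{old} & Theorem \ref{thm1} & Theorem \ref{thm2}\\ \hline
signals per edge & 8 & 3 & 3\\
model sent by the leader & $\alpha_0$ & none & none\\
knowledge of the leader & $n_0$, bound on $\bar\delta_{S_0}$ & bounds $n$, $r$ & none\\
knowledge of the graph & bound on $\underline\delta_H$ & bounds on $\pi_i$ & none\\
dimension & 20 & 12 & finite, found online\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec5}

On a static digraph with a spanning tree rooted at the leader, the summed relative output is enough to observe any linear leader. The followers need no model, no bound on the order and no information on the graph. Without noise, they attain a prescribed exponential rate after finitely many adjustments of order and gain. The construction rests on a globally Lipschitz formula that continues a linear recurrence without identifying it. Switching networks and sharper bounds on the gains remain to be studied.

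\end{document}
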